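# Number of variables selected by Dantzig estimators: Bounds of optimal order under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mielniczuk and Szymanowski bounded the number $M$ of variables selected by the normalized and standard Dantzig estimators using the largest eigenvalue of the normalized Gram matrix, which can be of order $p$. We determine how far this can be improved when errors are Gaussian, the tuning constant $r$ is deterministic, and ties are broken lexicographically.

For every design and regression function, $M$ is at most $(2+o_P(1))\log(p/M)$ times the squared prediction error divided by $\sigma^2$, provided $M$ and $p/M$ diverge. The constant 2 cannot be lowered below 1.

In a $t$-sparse linear model with restricted eigenvalue at least $\kappa$ and $r=A\sigma\sqrt{\log p}$, $A>2\sqrt2$, the worst-case order of $M$ is $AR^2t\log p/\kappa^2$. Here $R=1$ for the normalized estimator, and $R$ is the ratio of extreme column norms for the standard one. For the truncated normalized estimator, under its minimal signal condition, the worst-case number of false positives has order $\min\{\kappa^{-4},(t/\kappa^2)^{2/3}\}$. The last two lower bounds require $t\ge2$, $\kappa$ below an absolute constant, and $p$ polynomially large in the other parameters.

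**MSC subject classifications:** Primary 62J05, 62J07; secondary 90C05.

**Keywords and phrases:** Dantzig selector, LASSO, normalization, model size, restricted eigenvalue, lower bounds.

## 1. Introduction

### 1.1. Regression model

We observe
$$Y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $\mu\in\mathbb R^n$ is arbitrary and $\sigma>0$. The deterministic $n\times p$ matrix $X$, $p\ge2$, has nonzero columns $x_1,\dots,x_p$. As in [7], $|\cdot|$ and $\|\cdot\|$ are the $\ell^1$ and $\ell^2$ norms, $D=\operatorname{diag}(\|x_j\|)$ and $X_0=XD^{-1}$. The extreme column norms are $x_{max}$ and $x_{min}$.

For deterministic $r>0$ let
$$V=\{b:\ |X_0^T(Y-Xb)|_\infty\le r\}.$$
The standard Dantzig estimator [4, 3], its normalized version [7] and the LASSO [9] are
$$\hat\beta_D=\arg\min_{b\in V}|b|,\qquad \hat\beta_N=\arg\min_{b\in V}|Db|,\qquad \hat\beta_L=\arg\min_b\{\|Y-Xb\|^2+2r|Db|\}.$$
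If there are several minimizers, we take the lexicographically smallest one. Uniqueness is discussed in [5], and it holds in all our lower bounds.

Let $\mathcal M(b)$ count the nonzero coordinates of $b$. For the estimator $\hat\beta$ under consideration put
$$M=\mathcal M(\hat\beta),\qquad \Delta=X\hat\beta-\mu .$$
Lemma 3 of [7], which extends a LASSO bound of [3], states that on $\mathcal A=\{|X_0^T\varepsilon|_\infty\le r/2\}$ all three estimators satisfy
$$M\le 4\lambda_{max}\|\Delta\|^2/r^2, \tag{1}$$
where $\lambda_{max}$ is the largest eigenvalue of $X_0^TX_0$. No argument that uses only the event $\mathcal A$ can remove this eigenvalue.

**Motivating example.** Let $f,e_1,\dots,e_p$ be orthonormal and consider the equicorrelated design
$$x_j=(f+e_j)/\sqrt2,\qquad j=1,\dots,p. \tag{2}$$
Here $\lambda_{max}=(p+1)/2$. Take $\mu=2\sqrt2\,rf$. If $\varepsilon=0$, every coordinate of the Dantzig estimator equals $2r/(p+1)$, by Lemma 2 below with $\pi_j=2/(p+1)$. Thus $M=p$, while the right-hand side of (1) equals $4(p+4)$.

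Gaussian noise changes the picture. For $p\ge4$ the vector with all coordinates $4r/p$ is feasible on $\mathcal A$, so $|\hat\beta|\le4r$ and $\|\Delta\|\le7r$. For $r=A\sigma\sqrt{\log p}$ with fixed $A>2\sqrt2$, Corollary 1 below then gives $M=O_P(\log^2p)$.

For the LASSO, $\lambda_{max}$ can be replaced by upper sparse eigenvalues [12, 2]. For design (2), however, these grow linearly with their order. The work closest to ours is that of Bellec and Zhang [1]. Using Stein's formula and the degrees of freedom identity of [14, 10], they bounded the variance of the LASSO model size. They also bounded its mean by a multiple of $t\log(ep/t)$ under a restricted eigenvalue condition alone. The order $t\log p$ is therefore not new for the LASSO. Their analysis uses the 1-Lipschitz dependence of the LASSO fit on $Y$, a property that the Dantzig fit need not have.

Our aim is to find the optimal order of bounds on the size of the model chosen by Dantzig estimators. The upper bounds come from an exact exponential identity for $M$, which needs no Lipschitz property and no assumption on $X$. The lower bounds come from designs on which the Dantzig program can be solved explicitly. They also supply the lower bounds on estimation and prediction errors left open in Section 3.3 of [7].

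Section 2 proves the identity. Section 3 treats, in turn, the general model, the correctly specified linear model and the truncated estimator.

## 2. Preliminaries and auxiliary results

Write $\bar J$ for the complement of $J$. The restricted eigenvalue of [7] is
$$\kappa(s,c)=\min_{|J|\le s}\ \min_{\delta\ne0:\ |\delta_{\bar J}|\le c|\delta_J|}\frac{\|X_0\delta\|}{\|\delta_J\|}\le1 .$$
We repeatedly use $P(|Z|>z)\le e^{-z^2/2}$ for standard normal $Z$. In particular, $P(\mathcal A)\ge1-p^{1-A^2/8}$ when $r=A\sigma\sqrt{\log p}$. In proofs we take $\sigma=1$, which is a matter of scaling.

The first lemma collects the error bounds of Theorems 6 and 9 in [7].

**Lemma 1.** *Let $\mu=X\beta$, where $\beta$ has support $T$ of size $t\ge1$. Put $R=1$ if $\hat\beta=\hat\beta_N$, and $R=x_{max}/x_{min}$ if $\hat\beta=\hat\beta_D$. Let $0<\kappa\le\kappa(t,R)$ and $\tilde\delta=D(\hat\beta-\beta)$. On $\mathcal A$,*
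$$|\tilde\delta_{\bar T}|\le R|\tilde\delta_T|,\qquad |\tilde\delta|\le\frac{6R^2rt}{\kappa^2},\qquad \|\Delta\|^2\le\frac{9R^2r^2t}{\kappa^2}.$$

*Proof.* On $\mathcal A$ the vector $\beta$ is feasible, and comparing objective values gives the first inequality. Hence $|\tilde\delta|\le2R\sqrt t\,\|\Delta\|/\kappa$. Also $|X_0^T\Delta|_\infty\le3r/2$, so $\|\Delta\|^2\le3r|\tilde\delta|/2$. Combining these two bounds finishes the proof. ∎

In the coordinates $\theta=Db$, both Dantzig programs have the form
$$\text{minimize }\sum_jw_j|\theta_j|\quad\text{subject to}\quad|X_0^T(Y-X_0\theta)|_\infty\le r, \tag{3}$$
with positive weights $w_j$. Our examples use the following standard consequence of duality.

**Lemma 2.** *Let $\theta$ be feasible for (3), with support $J$ and residual $u=Y-X_0\theta$. Let $\pi\in\mathbb R^p$ have support $E$, and put $v=X_0\pi$. Suppose that*

*(i) $(X_0^Tu)_j=r\operatorname{sgn}\pi_j$ for $j\in E$;*

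*(ii) $(X_0^Tv)_j=w_j\operatorname{sgn}\theta_j$ for $j\in J$, and $|(X_0^Tv)_j|<w_j$ for $j\notin J$;*

*(iii) $X_{0,E}^TX_{0,J}$ is injective.*

*Then $\theta$ is the unique solution of (3).*

*Proof.* If $\theta'$ is feasible with residual $u'$, then
$$\sum_jw_j|\theta'_j|\ge v^TX_0\theta'=v^TY-\pi^TX_0^Tu'\ge v^TY-r|\pi|.$$
Both inequalities are equalities for $\theta'=\theta$. Equality in the first forces $\theta'$ to be supported in $J$. Equality in the second forces $X_{0,E}^T(u-u')=0$. By (iii), these two conditions imply $\theta'=\theta$. ∎

The next lemma is the key geometric fact. Multiplying the fitted coefficients by a positive constant, while keeping the residual fixed, changes volume by a factor determined by the model size.

**Lemma 3.** *Let $\hat\beta(y)$ be any of the three estimators, computed from the response $y$. For $\lambda>-1$ and measurable $g\ge0$,*
$$\int_{\mathbb R^n}(1+\lambda)^{\mathcal M(\hat\beta(y))}\,g\big(y+\lambda X\hat\beta(y)\big)\,dy=\int_{\mathbb R^n}g(y)\,dy .$$

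*Proof.* For $q,s\in\{-1,0,1\}^p$ define
$$F_q=\{u:\ (X_0^Tu)_j=rq_j\text{ if }q_j\ne0,\ \ |(X_0^Tu)_j|<r\text{ if }q_j=0\},$$
$$O_s=\{b:\ \operatorname{sgn}b=s\}.$$
Each of these sets is an open subset of an affine space. The residual of each estimator lies in exactly one $F_q$. For the LASSO this follows from the Karush-Kuhn-Tucker conditions.

We claim that, for $(u,b)\in F_q\times O_s$, whether $\hat\beta(u+Xb)=b$ depends only on $(q,s)$. Let $W=I$ for $\hat\beta_D$ and $W=D$ otherwise. Put
$$L_s(v)=\sum_{s_j\ne0}W_{jj}s_jv_j+\sum_{s_j=0}W_{jj}|v_j| .$$
Then $|W(b+hv)|=|Wb|+hL_s(v)$ for small $h>0$.

A Dantzig estimator is the lexicographic minimizer of $(|Wb|,b_1,\dots,b_p)$ over the feasible set. If a feasible point $b+v$ precedes $b$ in this order, then by convexity so does $b+hv$ for every $h\in(0,1]$. Thus $b$ fails to be the estimator exactly when some $v$ satisfies both of the following conditions:

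- $q_j(X_0^TXv)_j\ge0$ for all $j$;
- $(L_s(v),v_1,\dots,v_p)$ is lexicographically negative.

These conditions involve only $q$ and $s$.

For the LASSO, $b$ is a minimizer exactly when $q_j=s_j$ on the support of $s$. All minimizers share the same fit and penalty. Hence a minimizer $b$ fails to be the selected one exactly when some lexicographically negative $v$ has $Xv=0$ and $L_s(v)=0$. The claim follows.

Call $(q,s)$ admissible if $F_q\neq\emptyset$ and $\hat\beta(u+Xb)=b$ on $F_q\times O_s$. The finitely many cells $F_q+XO_s$ with admissible $(q,s)$ partition $\mathbb R^n$. For each such pair the affine map $(u,b)\mapsto u+Xb$ is injective, since $y$ determines $b=\hat\beta(y)$. Therefore a cell either has measure zero, or is open and has $(u,b)$ as affine coordinates.

In these coordinates the map $y\mapsto y+\lambda X\hat\beta(y)$ is
$$(u,b)\mapsto(u,(1+\lambda)b).$$
It sends the cell onto itself and has determinant $(1+\lambda)^{\mathcal M(s)}$. Change variables in each open cell and sum. ∎

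**Theorem 1.** *For each of the three estimators, every $X$ and $\mu$, every deterministic $r>0$ and every $\lambda>-1$,*
$$E\left[(1+\lambda)^M\exp\left(-\frac{\lambda\,\varepsilon^T\Delta}{\sigma^2}-\frac{\lambda^2\|\Delta\|^2}{2\sigma^2}\right)\right]=1. \tag{4}$$
*Consequently, for $\lambda,x>0$, with probability at least $1-e^{-x}$,*
$$\Big(1-\frac\lambda2\Big)M\le\frac{\varepsilon^T\Delta}{\sigma^2}+\frac{\lambda\|\Delta\|^2}{2\sigma^2}+\frac x\lambda . \tag{5}$$

*Proof.* In Lemma 3 let $g$ be the density of $N((1+\lambda)\mu,I_n)$. Since
$$Y+\lambda X\hat\beta-(1+\lambda)\mu=\varepsilon+\lambda\Delta,$$
writing the integral as an expectation gives (4). Markov's inequality and $\log(1+\lambda)\ge\lambda-\lambda^2/2$ give (5). ∎

**Remark 1.** Identity (4) is a Gaussian change of variables of the kind studied in [8]. For metric projections, related computations underlie Gaussian forms of Steiner's formula [11, 6]. The formal derivative of (4) at $\lambda=0$ is the degrees of freedom formula known for the LASSO [14, 10]. The point of Lemma 3 is that the Dantzig residual, which need not be a metric projection, still has the required product structure.

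## 3. Main results

### 3.1. Arbitrary design and regression function

We first obtain a counterpart of (1) that involves no characteristic of the design.

**Theorem 2.** *Consider any of the three estimators, any $X$ and $\mu$, and any deterministic $r>0$. For $\lambda\in(0,1)$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$(1-\lambda)M\le(2+3\lambda)\log\Big(\frac{4ep}{\lambda(M\vee1)}\Big)\frac{\|\Delta\|^2}{\sigma^2}+\frac{3x}\lambda . \tag{6}$$
*In particular, if $M\to\infty$ and $p/M\to\infty$ in probability, then*
$$M\le(2+o_P(1))\log(p/M)\,\|\Delta\|^2/\sigma^2. \tag{7}$$

*Proof.* For a set $J$ of size $m\ge1$, let $Z_J$ be the squared norm of the projection of $\varepsilon$ on the span of $\mu$ and $\{x_j:j\in J\}$. This is a chi-square variable with at most $2m$ degrees of freedom, so
$$E\exp\Big(\frac{Z_J}{2(1+\lambda)}\Big)\le\Big(\frac{1+\lambda}\lambda\Big)^m\le(2/\lambda)^m.$$
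Put $\ell_m=\log(4ep/(\lambda m))\ge1$. By Markov's inequality,
$$P\big(Z_J>2(1+\lambda)(m\ell_m+x)\big)\le2^{-m}(ep/m)^{-m}e^{-x}.$$
These probabilities sum to at most $e^{-x}$ over all nonempty $J$.

Outside the union of these events, and when $M\ge1$, take $J$ to be the support of $\hat\beta$. Then
$$\varepsilon^T\Delta\le\|\Delta\|\sqrt{2(1+\lambda)\ell_M(M+x)}\le(1+\lambda)\ell_M\|\Delta\|^2+\frac{M+x}2 .$$
Substitution in (5) gives (6), which is trivial for $M=0$. For (7), pass to the limit with $\lambda$ and $x$ fixed, and then let $x\to\infty$ and $\lambda\to0$. ∎

**Corollary 1.** *Let $r=A\sigma\sqrt{\log p}$ with $A>2\sqrt2$. For each of the three estimators, with probability at least $1-2p^{1-A^2/8}$,*
$$M\le7(\log p+4)\,\|\Delta\|^2/\sigma^2 .$$

*Proof.* If $\hat\beta\ne0$, some constraint defining $V$ is active. On $\mathcal A$ this implies $\|\Delta\|\ge r/2$. Apply (6) with $\lambda=1/2$ and $x=r^2/8\le\|\Delta\|^2/2$ to obtain $M\le(7\log(8ep)+6)\|\Delta\|^2$. The exceptional probability is at most $(p+2)p^{-A^2/8}$. ∎

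Thus, for fixed $A$, the eigenvalue in (1) can be replaced by a multiple of $\log^2p$ on every design. The next result shows that this order is optimal, and that (7) is optimal within a factor of two.

**Theorem 3.** *Fix $A>2\sqrt2$ and let $r=A\sigma\sqrt{\log p}$. Let $p\to\infty$, $m/\log^2p\to\infty$ and $m/p\to0$. For design (2) there is a multiple $\mu$ of $f$ such that the three estimators are unique and equal with probability tending to one, and*
$$M=(1+o_P(1))\,m,\qquad\|\Delta\|^2=(1+o_P(1))\frac{\sigma^2m}{\log(p/m)} .$$

*Proof.* Put $z_0=f^T\varepsilon$ and $z_j=e_j^T\varepsilon$. Define $\tau_0$ by $pP(z_1>\tau_0)=m$, so that $\tau_0^2\sim2\log(p/m)$. Take $\mu=(m/\tau_0)f$.

Let $\Sigma_k(\tau)=\sum_{j=1}^p(z_j-\tau)^k1\{z_j>\tau\}$. As $\tau\to\infty$,
$$E(z_1-\tau)^k1\{z_1>\tau\}\sim k!\,\tau^{-k}P(z_1>\tau).$$
Using this for $k\le4$, Chebyshev's inequality gives, for every fixed real $h$,
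$$\Sigma_k(\tau_0+h/\tau_0)=(1+o_P(1))\,k!\,me^{-h}\tau_0^{-k},\qquad k=0,1,2. \tag{8}$$

Let $\tau$ be the unique solution of
$$\Sigma_1(\tau)-\tau=m/\tau_0+z_0-\sqrt2\,r .$$
The left-hand side is strictly decreasing, and $\tau_0,z_0,r$ are all $o_P(m/\tau_0)$. Hence (8) implies $\tau_0(\tau-\tau_0)\to0$ in probability. By monotonicity of $\Sigma_k$,
$$\Sigma_0(\tau)=(1+o_P(1))m,\qquad\Sigma_2(\tau)=(1+o_P(1))\,2m/\tau_0^2 .$$

Set $\theta_j=\sqrt2(z_j-\tau)_+$. The residual $u$ of this vector satisfies
$$f^Tu=\sqrt2r-\tau,\qquad e_j^Tu=\min(z_j,\tau),\qquad x_j^Tu=r-(\tau-z_j)_+/\sqrt2 .$$
With probability tending to one, $\theta\ne0$ and $\max_j|z_j|\le r/2$. Then $\theta$ is feasible and satisfies the optimality conditions of the LASSO, whose solution is unique because $X$ has full column rank.

Let $J$ be the support of $\theta$ and $k=|J|$. Take $\pi_j=2/(k+1)$ on $J$ and zero elsewhere. Then $x_j^TX\pi$ equals $1$ on $J$ and $k/(k+1)$ outside $J$. By Lemma 2, $\theta$ is also the unique Dantzig solution.

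Finally, $M=\Sigma_0(\tau)$ and
$$\|\Delta\|^2=\Sigma_2(\tau)+(z_0+\tau-\sqrt2r)^2 .$$
The last term is $O_P(\log p)=o_P(m/\tau_0^2)$. ∎

**Remark 2.** Some rule for ties is necessary in Theorem 2. If all columns coincide, a nonzero solution can be spread over all $p$ coordinates without changing $\Delta$. We do not determine the best constant in (7), which lies in $[1,2]$.

### 3.2. Case of correct model specification

From now on $\mu=X\beta$, the support $T$ of $\beta$ has size $t\ge1$, and $r=A\sigma\sqrt{\log p}$ with $A>2\sqrt2$. Combining Corollary 1 with Lemma 1 would give a bound containing $A^2\log^2p$. A direct use of (5) does better.

**Theorem 4.** *For $\hat\beta_N$ and $\hat\beta_D$, with $R$ and $\kappa$ as in Lemma 1, we have with probability at least $1-p^{1-A^2/8}-2/p$*
$$M\le\frac{22\,AR^2\,t\log p}{\kappa^2}.$$

*Proof.* Put $H=R^2t\log p/\kappa^2\ge\log p$. With probability at least $1-1/p$ we have $|X_0^T\varepsilon|_\infty\le2\sqrt{\log p}$. On the intersection of this event with $\mathcal A$, Lemma 1 gives
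$$\varepsilon^T\Delta\le12AH,\qquad\|\Delta\|^2\le9A^2H.$$
Inequality (5) with $\lambda=1/A$ and $x=H$ yields $(1-1/(2A))M\le17.5AH$. Since $A>2\sqrt2$, the result follows. ∎

The dependence on each of $A,R,t,p$ and $\kappa$ is optimal, even when the signal is arbitrarily strong.

**Theorem 5.** *There are absolute constants $c,\kappa_0,C_0>0$ with the following property. Let*
$$t\ge2,\qquad R\ge1,\qquad0<\kappa\le\kappa_0,\qquad p\ge(AtR/\kappa)^{C_0},\qquad n\ge p+2 .$$
*There is an $n\times p$ matrix $X$, not depending on $A$, with $x_{max}/x_{min}=R$ and $\kappa(t,R)\ge\kappa$, for which the following holds. If $\beta$ has support $T=\{1,\dots,t\}$ and $\min_{i\in T}\beta_i\ge Rr/\kappa^2$, then with probability at least $1-p^{-c}$ the standard Dantzig program has a unique solution, and*
$$\mathcal M(\hat\beta_D)\ge\frac{cAR^2t\log p}{\kappa^2},\qquad|D(\hat\beta_D-\beta)|\ge\frac{cR^2rt}{\kappa^2},\qquad\|X(\hat\beta_D-\beta)\|^2\ge\frac{cR^2r^2t}{\kappa^2}.$$
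*For $R=1$ we have $D=I$, so these are also lower bounds for $\hat\beta_N$.*

We first describe the relevant columns, which will be used again in Section 3.3. Let $f,g$ be orthonormal and $a^2+\nu^2\le1$. Put
$$x_i=h_i+(af+\nu g)/\sqrt t,\qquad i\in T. \tag{9}$$
The vectors $h_i$ are orthogonal to $f$, to $g$ and to all columns outside $T$. Their Gram matrix is $\gamma^2(I-\mathbb 1\mathbb 1^T/t)$, where $\gamma\ge1$ is chosen so that $\|x_i\|=1$. In particular $\sum_ih_i=0$.

The variables $\xi_i=h_i^T\varepsilon/\gamma^2$ are centered normal, have variance at most one, and sum to zero. We shall use coefficients of the form
$$\theta_i=\beta_i-d/\sqrt t+\xi_i,\qquad i\in T. \tag{10}$$
For these, $X_T(\theta_T-\beta_T)=\sum_i\xi_ih_i-d(af+\nu g)$, and the residual $u$ is orthogonal to every $h_i$. Writing $u_f=f^Tu$ and $u_g=g^Tu$, we obtain
$$x_i^Tu=(au_f+\nu u_g)/\sqrt t,\qquad i\in T. \tag{11}$$

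The proof adds two families of irrelevant columns. The first is a cheap substitute for the sum of the relevant columns. The second is never selected, but its constraints force the substitute's mass to be spread thinly.

*Proof of Theorem 5.* Since $p\ge2^{C_0}$, we may assume that $p$ exceeds any given absolute constant.

**Step 1: the design.** Let $Q=R\sqrt t$ and $N=\lceil p^{1/200}\rceil$. Use (9) with $a=3/4$ and a number $\nu\le1/10$ fixed in Step 2. With further orthonormal vectors $e_j,e_j'$, define for $j\le N$
$$x_j'=\frac1Qf+\eta e_j,\qquad x_j''=\frac{2\nu}Qg+\eta'\,\frac{e_j+e_j'}{\sqrt2}.$$
Here $\eta\in[1/\sqrt2,1]$ and $\eta'\in[0.98,1]$ make these vectors unit.

Complete $X_0$ to $p$ columns by orthonormal padding columns, orthogonal to all vectors above. Obtain $X$ by multiplying every column outside $T$ by $R$. The standard Dantzig program is then (3), with weight $R$ on $T$ and weight $1$ elsewhere.

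**Step 2: the restricted eigenvalue.** Let $|J|\le t$ and $|\delta_{\bar J}|\le R|\delta_J|$. Denote the coefficients of $x_j',x_j''$ by $\delta_j',\delta_j''$, and put
$$\delta_*=t^{-1/2}\sum_{i\in T}\delta_i,\qquad\delta^\perp=\delta-\delta_*\mathbb 1_T/\sqrt t .$$
The components of $X_0\delta$ along $e'_j$ and $e_j$ are $\eta'\delta_j''/\sqrt2$ and $\eta\delta_j'+\eta'\delta_j''/\sqrt2$. Together with the components in the span of the $h_i$ and of the padding, they show that $\|\delta^\perp\|\le C\|X_0\delta\|$ for an absolute $C$. The components along $f$ and $g$ are
$$\phi=\frac34\delta_*+\frac1Q\sum_j\delta_j',\qquad\psi=\nu\delta_*+\frac{2\nu}Q\sum_j\delta_j'' .$$
Consequently,
$$|\delta_{\bar T}|\ge Q\Big(\frac54|\delta_*|-|\phi|-\frac{|\psi|}{2\nu}\Big).$$
On the other hand, $|\delta|\le(1+R)\sqrt t(|\delta_*|+\|\delta^\perp\|)$ and $|\delta_T|\ge\sqrt t|\delta_*|$. Hence
$$|\delta_{\bar T}|\le Q(|\delta_*|+2\|\delta^\perp\|).$$
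Comparing the two bounds gives $|\delta_*|/4\le|\phi|+|\psi|/(2\nu)+2\|\delta^\perp\|$. Thus $\|\delta\|\le C_1\|X_0\delta\|/\nu$ for an absolute $C_1\ge1$. Set $\nu=C_1\kappa$ and $\kappa_0=1/(10C_1)$. Then $\kappa(t,R)\ge\kappa$.

**Step 3: the noise.** Put
$$z_f=f^T\varepsilon,\qquad z_g=g^T\varepsilon,\qquad z_j=e_j^T\varepsilon,\qquad\zeta_j=(e_j+e_j')^T\varepsilon/\sqrt2 .$$
The $\zeta_j$ are independent standard normal variables. Define
$$B_0=Q^2r/\nu^2,\qquad m=B_0\sqrt{\log N}/40,$$
and let $\tau_0$ satisfy $NP(\zeta_1>\tau_0)=m$. For large $C_0$ we have
$$t\le N,\qquad B_0\le N/10,\qquad m\le N^{1/4},\qquad\tau_0\ge\sqrt{\log N}.$$
Consider the following events:

(a) $|z_f|,|z_g|,|z_j|,|\zeta_j|,|\xi_i|\le r/20$ for all $i,j$, and $|x^T\varepsilon|\le r$ for each padding column $x$;

(b) at least $N/10$ of the $\zeta_j$ exceed $1$, and at least $m/2$ exceed $\tau_0$;

(c) $\sum_j(\zeta_j-\tau_0)_+\le4m/\tau_0$.

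Event (a) fails with probability at most $5Np^{-1/100}+p^{-3}$. By Chernoff's bound, (b) fails with probability at most $e^{-c'N}+e^{-m/8}$, where $c'>0$ is absolute.

For (c), the inequality $P(\zeta_1>\tau_0+y)\le e^{-\tau_0y}m/N$, $y\ge0$, gives
$$E\exp\big(\tau_0(\zeta_1-\tau_0)_+/2\big)\le1+m/N.$$
So (c) fails with probability at most $e^{-m}$. As $m$ is at least a constant multiple of $\log p$, all three events hold with probability at least $1-p^{-c}$. We assume them from now on.

**Step 4: a feasible point.** For $\tau\in[0,r/20]$ define
$$u_g=\frac{Q(r-\eta'\tau)}{2\nu},\qquad u_f=\frac43(r\sqrt t-\nu u_g),\qquad d=\frac{u_g-z_g}\nu,$$
$$B(\tau)=Q\Big(z_f+\frac34d-u_f\Big).$$
We have $0.475Qr\le\nu u_g\le0.5Qr$ and $r\sqrt t\le Qr$. It follows that
$$|u_f|\le0.7Qr,\qquad0.4\frac{Qr}{\nu^2}\le d\le0.6\frac{Qr}{\nu^2},\qquad\frac{B_0}4\le B(\tau)\le\frac{B_0}2 . \tag{12}$$
Choose $\tau$ so that
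$$\frac{\sqrt2}\eta\sum_j(\zeta_j-\tau)_+=B(\tau). \tag{13}$$
A solution exists by continuity: the left-hand side is at least $N/10\ge B_0$ at $\tau=0$ and vanishes at $\tau=r/20$.

Equations (12) and (13) give $\sum_j(\zeta_j-\tau)_+\ge B_0/8$, whereas the sum in (c) is at most $B_0/10$. Hence $\tau<\tau_0$, and the set $G=\{j:\zeta_j>\tau\}$ has size
$$k\ge m/2 . \tag{14}$$

Define $\theta$ on $T$ by (10). Give $x_j'$ the coefficient $\sqrt2(\zeta_j-\tau)_+/\eta$, and give all other columns the coefficient zero. By (12) and the assumption on $\beta$, the coefficients on $T$ are positive.

By the definition of $d$ and by (13), the residual $u$ has components $u_f$ and $u_g$ along $f$ and $g$. Therefore (11) gives $x_i^Tu=r$ on $T$. Moreover,
$$|x_j'^Tu|\le\frac{|u_f|}Q+|z_j|+\sqrt2(\zeta_j-\tau)_+\le0.7r+\frac{(1+\sqrt2)r}{20}<r,$$
$$x_j''^Tu=r-\eta'(\tau-\zeta_j)_+\in[0.9r,r].$$
Thus $\theta$ is feasible. The constraints for $x_i$, $i\in T$, and for $x_j''$, $j\in G$, are active.

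**Step 5: optimality.** Put
$$\omega=\eta\eta'/\sqrt2,\qquad\alpha=\frac34+\frac43\nu^2,\qquad k'=k\nu^2/Q^2 .$$
Then $0<\omega<1$ and $3/4<\alpha<1$. By (14), $k'\ge r\sqrt{\log N}/80\ge10$. Define
$$\pi_1=\frac{1-\alpha}{2k'-\alpha\omega}\in\Big(0,\frac1{7k'}\Big],\qquad\pi_0=\frac43Q(1-\omega\pi_1)>0 .$$
Assign the multiplier $\pi_0/\sqrt t$ to each relevant column, and $\pi_1$ to each $x_j''$ with $j\in G$. The vector $v$ of Lemma 2 is
$$v=\pi_0\Big(\frac34f+\nu g\Big)+\pi_1\sum_{j\in G}x_j'' .$$
It is orthogonal to the padding, and
$$x_i^Tv=R\{\alpha(1-\omega\pi_1)+2k'\pi_1\}=R,\qquad i\in T,$$
$$x_j'^Tv=1-\omega\pi_1+\omega\pi_11\{j\in G\},$$
$$0\le x_j''^Tv\le\frac83\nu^2+4k'\pi_1+\pi_1<1 .$$
So conditions (i) and (ii) of Lemma 2 hold.

For (iii), suppose that $\delta$ is supported on the support of $\theta$, and that $X_0\delta$ is orthogonal to all columns with nonzero multipliers. Use the notation of Step 2.

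The equations on $T$ imply that $\delta_T$ is constant and $3\phi/4+\nu\psi=0$. The equations for $x_j''$ give $\delta_j'=-2\nu^2\delta_*/(Q\omega)$ for $j\in G$. Substitution yields $(\alpha-2k'/\omega)\delta_*=0$, and hence $\delta=0$.

By Lemma 2, $\theta=D\hat\beta_D$ is the unique solution. Finally,
$$M\ge m/2,\qquad|D(\hat\beta_D-\beta)|\ge B(\tau),\qquad\|\Delta\|\ge|g^T\Delta|=\nu d .$$
Together with (12) and $\nu=C_1\kappa$, these are the three asserted bounds. ∎

**Remark 3.** In the stated range, the last two bounds show that Theorems 6 and 9 of [7] are optimal up to absolute constants. Moreover, on the same design $\hat\beta_N$ obeys Lemma 1 and Theorem 4 with $R=1$, because $\kappa(t,1)\ge\kappa(t,R)$. Normalization there reduces both errors and the model size by a factor of order at least $R^2$.

**Remark 4.** The design does not depend on $A$. Thus, for a sufficiently strong signal and within the stated range, the number of selected variables grows in proportion to the tuning constant, up to absolute factors.

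**Remark 5.** The condition $n\ge p+2$ is inessential. Replace the padding by unit vectors, still orthogonal to the rest of the construction, whose pairwise inner products are at most $\kappa^2/(8Q^2)$ in absolute value. By Hoeffding's inequality, random sign vectors provide such a family in dimension $O(Q^4\kappa^{-4}\log p)$. Since $|\delta|\le2Q\|\delta_J\|$ on the cone, we retain $\kappa^2(t,R)\ge\kappa^2/2$. Steps 3–5 are unchanged. Hence $n=O(p^{1/200})$ suffices.

### 3.3. The truncated Dantzig estimator

Let $\hat\theta=D\hat\beta_N$. The truncated estimator of [7] keeps the variables in $S_1$, where
$$S_0=\{j:|\hat\theta_j|\ge3r\},\qquad S_1=\{j:|\hat\theta_j|\ge3r(|S_0|\vee1)^{1/2}\}.$$
Suppose that
$$\kappa(t,1)\ge\kappa>0,\qquad\min_{i\in T}|(D\beta)_i|\ge8r\sqrt t/\kappa^2 . \tag{15}$$
Theorem 7 of [7] shows that, on $\mathcal A$, we then have $T\subseteq S_1$ and $|S_1\setminus T|\le\sqrt t/\kappa^2$. A bound independent of $t$ was obtained in [13] for a multi-step procedure that includes least squares refitting. For $S_1$ itself, the optimal order is
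$$\Psi=\min\{\kappa^{-4},(t/\kappa^2)^{2/3}\}.$$
This never exceeds $\sqrt t/\kappa^2$, and the two quantities have the same order only when $t$ is of order $\kappa^{-4}$.

**Theorem 6.** *(i) Under (15), $|S_1\setminus T|\le\Psi$ on $\mathcal A$.*

*(ii) There are absolute constants $c,\kappa_0>0$ with the following property. If $t\ge2$, $0<\kappa\le\kappa_0$ and $n\ge p\ge t+\Psi$, there is a design with unit columns and $\kappa(t,1)\ge\kappa$ for which*
$$P(|S_1\setminus T|\ge c\Psi)\ge1-2p^{1-A^2/8}$$
*whenever $\beta\ge0$ has support $T=\{1,\dots,t\}$ and satisfies (15).*

*Proof.* (i) Let $F=|S_1\setminus T|$. Since $T\subseteq S_1\subseteq S_0$, each false positive has $|\tilde\delta_j|\ge3r\sqrt{t+F}$. Lemma 1 gives $|\tilde\delta_{\bar T}|\le3rt/\kappa^2$. Therefore $F^{3/2}\le t/\kappa^2$.

Next let $J$ index the $t$ largest coordinates of $\tilde\delta$ in absolute value. The cone condition for $T$ implies the cone condition for $J$. Hence
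$$9r^2Ft\le9r^2(t+F)\min(F,t)\le\|\tilde\delta_J\|^2\le\frac{\|\Delta\|^2}{\kappa^2}\le\frac{9r^2t}{\kappa^4},$$
and $F\le\kappa^{-4}$.

(ii) Put $F=\lfloor\Psi/5000\rfloor$, which is at least $\Psi/10000$ when $\kappa_0$ is small. Take $F$ orthonormal irrelevant columns $e_1,\dots,e_F$. Define the relevant columns by (9), with
$$f=F^{-1/2}\sum_je_j,\qquad a=\tfrac12\min(1,\sqrt{t/F}),\qquad\nu=2\kappa\le\tfrac12,$$
and with $g$ orthogonal to all $e_j$. Complete the matrix by orthonormal padding, orthogonal to the vectors above.

For any $\delta$, define $\delta_*$ as in Step 2 above. The $g$-component of $X\delta$ gives $|\delta_*|\le\|X\delta\|/\nu$. The other components give
$$\|\delta\|\le\|X\delta\|+\sqrt{1+a^2}\,|\delta_*|\le2\|X\delta\|/\nu .$$
Thus $X$ has full column rank and $\kappa(t,1)\ge\kappa$. The choice of $F$ also gives
$$\Gamma:=\frac{a\sqrt{t/F}}{\nu^2}\ge\frac{\min(F^{-1/2},\,tF^{-3/2})}{8\sqrt2\,\kappa^2}\sqrt{t+F}\ge6\sqrt{t+F}. \tag{16}$$

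With probability at least $1-2p^{1-A^2/8}$, the event $\mathcal A$ holds, and $z_g=g^T\varepsilon$ and all $\xi_i$ are at most $r/2$ in absolute value. On this event set
$$u_g=r(\sqrt t+a\sqrt F)/\nu,\qquad d=(u_g-z_g)/\nu .$$
Since $a\sqrt F\le\sqrt t/2$, we have $r\sqrt t/(2\nu^2)\le d\le2r\sqrt t/\nu^2$.

Define $\theta$ on $T$ by (10). These coefficients are positive by (15). Give the padding columns the coefficient zero, and give $e_j$ the coefficient
$$e_j^T\varepsilon+ad/\sqrt F+r\ge r\Gamma/2\ge3r\sqrt{t+F}. \tag{17}$$
The residual satisfies $e_j^Tu=-r$ and $g^Tu=u_g$. By (11), $x_i^Tu=r$ on $T$. So $\theta$ is feasible.

Assign the multiplier $\pi_0/\sqrt t$ to each relevant column and $-\pi_1$ to each $e_j$, where
$$\pi_0=(\sqrt t-a\sqrt F)/\nu^2>0,\qquad\pi_1=a\pi_0/\sqrt F-1\ge\Gamma/2-1>0 .$$
Then $v=\sqrt Ff+\nu\pi_0g$. Its inner product is $1$ with each relevant column and each $e_j$, and $0$ with the padding. By Lemma 2, $\theta$ is the unique Dantzig solution.

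This solution has $t+F$ nonzero coordinates, so $|S_0|\le t+F$. By (17), all $F$ irrelevant columns $e_j$ belong to $S_1$. ∎
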